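# Limits of reweighting and rescaling for inverse Ising inference on a phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Ising inference from related sequences often starts by correcting the first two moments of the alignment for phylogeny. We determine how much such corrections can achieve in the worst case. The setting is the equilibrium model of Obermayer and Levine, on a binary tree with hidden ancestors and a known, uniform coupling $K>0$ between neighboring sequences. For every such tree and every fixed choice of nonnegative sequence weights, we construct Ising models with different interaction graphs and exactly the same expected moments. A prescribed block of couplings can be made to imitate any prescribed positive distribution, and we identify the threshold in $K$ above which this is possible. The examples use many auxiliary sites with strong interactions, but their size does not grow with the number of sequences. Consequently, every moment-based estimator of a coupling has worst-case error at least $\frac12\ln\cosh 2K$, even when given exact moments. Uncorrected conditional log-odds ratios, computed from the exact single-sequence distribution, never err by more than this amount.

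---

Maximum-entropy inference rests on a uniqueness property: the means and pair correlations of an Ising model determine its fields and couplings [1]. This justifies reducing a sequence alignment to a table of one- and two-site frequencies, as is done in the prediction of protein contacts [2,3]. Homologous sequences are not independent, however, so the frequencies are normally corrected before a model is fitted.

Obermayer and Levine [4] studied such corrections in a model where every node of a phylogenetic tree carries a copy of the Ising system and neighboring copies are coupled. They derived a rescaling of the moments for a linear chain of samples. In their simulations on trees, rescaling was about as accurate as the much more expensive full likelihood, while reweighting the sequences helped little. This suggests that a sufficiently refined rescaling might be exact. They also left open when the phylogeny can be ignored if only the interaction graph is wanted.

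Later studies described the spectral signature of phylogeny [5], confirmed the small benefit of reweighting [6], developed tree-based corrections [7], and measured the effect of phylogeny on inferred contacts and higher-order statistics [8,9]. These studies concern particular methods. On the rigorous side, a fully observed Ising system with few unknown parameters can be estimated from one sample [10]. Recovering parameters from moments can be computationally hard [11], although the answer is then still unique. Uniqueness can fail under observation noise of unknown strength [12]. We know of no earlier result on whether the leaf moments determine the model when the tree is known and the hidden nodes have no parameters of their own.

Here we show that they do not. We consider binary trees with a uniform coupling $K>0$ and fixed sequence weights, and we allow the number of sites and the interaction strengths to be large. On any such tree, a single vector of moments is consistent with every interaction graph on a chosen set of sites, provided the couplings on that set are weak enough relative to $K$. For one pair of sites, we find the exact worst-case error and the exact strength above which an interaction can always be detected.

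Sec. 1 defines the problem and contains the construction. The theorems are in Sec. 2, which can be read directly after Sec. 1.1. Sec. 3 discusses their scope.

## 1. Methods

### 1.1. Definition of the problem

A *tree* is an unrooted binary tree with $M\ge3$ observed leaves and $M-2$ hidden ancestors of degree three. Node $\alpha$ carries a sequence $\mathbf x_\alpha\in\{\pm1\}^N$. A *model* is a polynomial $\Theta(\mathbf x)=\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j$, up to an additive constant. The joint law of the sequences is

$$\mathcal P\propto\prod_\alpha e^{\Theta(\mathbf x_\alpha)}\prod_{\text{edges }\alpha\beta}\epsilon^{d(\mathbf x_\alpha,\mathbf x_\beta)},\qquad \epsilon=e^{-2K},\tag{1}$$

where $d$ is the Hamming distance. This is the model of Ref. [4] with the same coupling on every edge and no species-specific fields. We sometimes write spins as bits in $\{0,1\}$, which preserves the degree of a polynomial.

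Fix *weights* $w_\alpha\ge0$ on the leaves, with sum one. The *pooled law* $p$ is the law of the sequence at a leaf drawn with probabilities $w_\alpha$. The *pooled moments* are its first and second moments, that is, the expectations of the reweighted averages $\sum_\alpha w_\alpha x_{\alpha i}$ and $\sum_\alpha w_\alpha x_{\alpha i}x_{\alpha j}$. Distances between laws are in total variation.

For a function $u$ on a hypercube of any dimension, put $Qu(x)=\sum_y\epsilon^{d(x,y)}u(y)$. Let $q$ be the law of the sequence at the parent of the drawn leaf. Conditioning on that sequence gives

$$p=e^{\Theta}\,Q\!\left(\frac{q}{Qe^{\Theta}}\right).\tag{2}$$

Let $P$ be a strictly positive law on $\{\pm1\}^n$. We call a coupling matrix $J$ on $n$ sites *$K$-compatible with $P$* if there are fields $h$ and a function $u\ge0$ such that

$$P=e^{f}\,Qu,\qquad f(x)=h\cdot x+\sum_{i<j}J_{ij}x_ix_j .\tag{3}$$

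Let $K_*(J,P)$ be the infimum of the values $K>0$ for which this holds. It is finite, because $Q$ tends to the identity as $K\to\infty$.

For every $K>K_*$, Eq. (3) has a solution with $u>0$. Indeed, it has a solution at some $K'<K$. The corresponding operators satisfy $Q_{K'}\propto Q_KQ_{K''}$ with $\tanh K'=\tanh K\tanh K''$, and $Q_{K''}$ has positive entries.

For a positive law $P$ on two sites, the *uncorrected coupling* is

$$J_P=\frac14\ln\frac{P(++)P(--)}{P(+-)P(-+)}.$$

We also set $\Delta_K=\frac12\ln\cosh2K$, so that $\tanh\Delta_K=\tanh^2K$.

### 1.2. Compatible couplings and local inference

Split a sequence as $(x,\xi)$, where $x$ consists of the first $n$ sites. Fix $\xi$ in Eq. (2), absorb the couplings between $x$ and $\xi$ into fields, and sum over the remaining sites of the parent. The result has the form (3). Thus, in every model,

$$\text{the couplings among the first $n$ sites are $K$-compatible with }p(\cdot\mid\xi)\text{ for every }\xi.\tag{4}$$

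**Lemma 1.** *For $n=2$, a coupling $J$ is $K$-compatible with $P$ if and only if $|J-J_P|\le\Delta_K$.*

*Proof.* We have $Qu\propto\varphi$, where $\varphi(x)=\langle e^{Kx\cdot y}\rangle$ and $y$ has law proportional to $u$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$1\le\varphi(x)\varphi(-x)\le\langle\cosh (Kx\cdot y)\rangle^2\le\cosh^22K.$$

Since $4(J_P-J)$ is the logarithm of a ratio of two such products, the condition is necessary. Conversely, choose $h$ so that $Pe^{-f}\propto e^{(J_P-J)x_1x_2}$. Then Eq. (3) is solved by

$$u(y)\propto1+\frac{\tanh(J_P-J)}{\tanh^2K}\,y_1y_2\ge0.\qquad\square$$

Eq. (3) asks whether a distribution is the output of independent bit-flip noise. Hajek and Berger [13] proved such decompositions for Gibbs fields, and Newman [14] related them to zero-free regions of partition functions. We need the following explicit version, which uses the standard Kirkwood–Salsburg argument.

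**Lemma 2.** *If $P$ is uniform and $\max_i\sum_j|J_{ij}|\le K^2/(6K+4)$, then $K_*(J,P)<K$.*

*Proof.* Take $h=0$. It suffices to show that $Q^{-1}e^{-f}>0$, since this persists when $K$ is decreased slightly. The entries of $Q^{-1}$ are $(1-\epsilon^2)^{-n}(-\epsilon)^{d(x,y)}$. Fix $y$ and define

$$\mu(g)=\sum_x(-\epsilon)^{d(x,y)}e^{-f(x)}g(x).$$

We must show that $\mu(1)>0$.

Let $t_i$ be the indicator of $x_i\ne y_i$, and let $t^A=\prod_{i\in A}t_i$. With $\lambda=1+1/K$, the norm $\|\sum_Ag_At^A\|=\sum_A|g_A|\lambda^{|A|}$ is submultiplicative. Changing $t_i$ from 0 to 1 multiplies the weight in $\mu$ by $-\epsilon e^{\phi_i}$, where

$$\phi_i=2y_i\sum_jJ_{ij}y_j(1-2t_j),\qquad\|\phi_i\|\le 2(1+2\lambda)\sum_j|J_{ij}|\le K.$$

For $i\in A$, summing over $t_i$ therefore gives

$$\mu(t^A)=\mu(t^{A\setminus i}g_i),\qquad g_i=\frac{-\epsilon e^{\phi_i}}{1-\epsilon e^{\phi_i}},\qquad\|g_i\|\le\frac1{e^K-1}<\lambda.$$

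The maximum of $|\mu(t^A)|\lambda^{-|A|}$ over $A$ is positive, and by the last display it cannot be attained at a nonempty $A$. Hence $\mu(1)\neq0$. The same holds for $sJ$ with $0\le s\le1$. At $s=0$ we have $\mu(1)=(1-\epsilon)^n>0$, so continuity gives the sign. $\square$

### 1.3. Two tools

#### 1.3.1. Matching first moments

**Lemma 3.** *Let $\pi>0$ and $g$ be functions on $\{\pm1\}^n$. There is a unique affine function $\ell$ such that $\pi e^{g+\ell}$ and $\pi$ have the same mass and first moments. It depends continuously on $(\pi,g)$, and $\|\ell\|_\infty\le C_n\|g\|_\infty$, where $C_n$ depends only on $n$.*

*Proof.* The function $\ell$ is the minimizer of $\sum_x\pi\,(e^{g+\ell}-\ell)$, which is coercive and has a positive definite Hessian. This gives existence, uniqueness and continuity.

Since $(e^t-1)/t>0$, the equations $\sum_x\pi\,(e^{g+\ell}-1)(1,x)=0$ say that $-\ell$ is a least-squares fit to $g$ with some positive weights. By Cramer's rule and the Cauchy–Binet formula, such a fit is a convex combination of the affine interpolants of $g$ on affinely independent sets of $n+1$ points (see Ref. [15]). There are finitely many such sets. $\square$

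#### 1.3.2. Fields that act only on ancestors

All nodes in Eq. (1) share the same $\Theta$. However, an isolated flipped spin breaks one bond at a leaf and three at an ancestor. A large reservoir of rarely flipped spins can turn this difference into a field that only ancestors feel.

Consider a *core* state $v=(x,z)$, with $x\in\{\pm1\}^n$ and $z\in\{0,1\}^I$ for a finite set $I$. For the rest of Sec. 1, $p$ and $q$ denote the core marginals of the laws defined above.

**Lemma 4.** *Let $(\theta,b)$ range over a compact set, where $\theta$ is a quadratic polynomial in $v$ and $b\in[0,\infty)^I$. Let $\omega>0$. One can add finitely many probe bits, and choose a closed Euclidean ball $\Sigma$ centered at $0$ and models $\Theta_{\theta,b,\sigma}$ for $\sigma\in\Sigma$, as follows. The models depend continuously on $(\theta,b,\sigma)$ and have the same core couplings as $\theta$. For every tree and all weights:*

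*(a) $p$ and $e^\theta Q(q/Qe^\theta)$ differ pointwise by a factor of at most $e^\omega$.*

*(b) With $W=\theta+b\cdot z$, all core states $v,v'$ satisfy $q(v)\le e^{W(v)-W(v')}\epsilon^{-3d(v,v')}+\omega$.*

*(c) The full pooled law is within $\omega$ of $p(v)\Lambda(\cdot\mid z)$, where the probe kernel $\Lambda$ depends only on $b$.*

*(d) There is a continuous vector function $H(\theta,b,\sigma)$ with $\sigma\cdot H>0$ on the boundary of $\Sigma$. When $H=0$, all pooled moments are determined by $b$ and the pooled moments of the core.*

*Proof.* **The models.** Put $G(t)=\sum_{S\ge0}t^Se^{-S^2}/S!$. The derivative of $\ln G$ with respect to $\ln t$ is the mean of $S$ under these weights, and it increases strictly to infinity. Hence there is a unique $\nu_i\ge1$, continuous in $b_i$, with

$$e^{b_i}=\frac{G(\epsilon\nu_i)\,G(\epsilon^3)}{G(\epsilon^3\nu_i)\,G(\epsilon)}.$$

Attach $n_0$ probe bits to each $i\in I$, and let $S_i$ count those equal to one. Put $|S|=\sum_iS_i$ and $t_i=\nu_i^{1-z_i}$. Let $\Psi(v,S)$ be the vector of all monomials $S_i$, $S_iv_l$ and $S_iS_j$ with $i\le j$. Define

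$$\Phi=\theta(v)+\sum_i\left[S_i\ln t_i-S_i^2-\ln G(\epsilon t_i)\right]+\sigma\cdot\Psi,\qquad\Theta_{\theta,b,\sigma}=\Phi-|S|\ln n_0 .$$

Every function of one bit is affine, so this is a quadratic polynomial. We take $\Sigma$ small enough that $|\sigma\cdot\Psi|\le\frac12\sum_iS_i^2$.

**The limit of many probes.** Condition on the sequences at the neighbors $\partial\alpha$ of a node $\alpha$. The weight of $(v,S)$ at $\alpha$ is proportional to

$$\chi(S)\;e^{\Phi(v,S)}\prod_i\frac{\epsilon^{|\partial\alpha|S_i}}{S_i!}\prod_{\beta\in\partial\alpha}\epsilon^{d(v,v_\beta)},\qquad \chi(S)=\langle\epsilon^{-2Y}\rangle\prod_i\frac{S_i!}{n_0^{S_i}}\binom{n_0}{S_i}.\tag{5}$$

Here the average is over uniformly placed probes with counts $S$. The variable $Y$ counts the probes equal to one at both $\alpha$ and a neighbor, summed over neighbors. We set $\chi=0$ if some $S_i>n_0$.

We have $\chi(0)=1$ and $0\le\chi(S)\le\epsilon^{-6|S|}$. The conditional probability of $S$ is therefore at most $\exp(C|S|-\frac12\sum_i S_i^2)$, with $C$ independent of $n_0$, the tree and the neighboring sequences. The same bound applies to the counts at the neighbors. When those counts are bounded and $S$ is fixed, $\chi(S)\to1$ as $n_0\to\infty$.

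By dominated convergence, we may replace $\chi$ by 1 in Eq. (5) at vanishing cost. After averaging over the neighbors, the error is $o(1)$ both in total variation and in the expectation of any fixed polynomial in $(v,S)$. This holds uniformly over trees, nodes and parameters.

**Properties (a)–(c).** For $\chi=1$ and $\sigma=0$, summing over $S$ leaves the on-site weight

$$e^{\theta(v)}\prod_i \frac{G(\epsilon^{|\partial\alpha|}t_i)}{G(\epsilon t_i)}.$$

This equals $e^\theta$ at a leaf and is proportional to $e^W$ at an ancestor. That gives (a) and (b) without error. At a leaf, the $S_i$ are then independent given $v$, with weights $(\epsilon t_i)^{S_i}e^{-S_i^2}/S_i!$. Call this law $\Lambda_0(S\mid z)$.

Let $\Lambda$ draw counts from $\Lambda_0$, cap them at $n_0$, and place the probes uniformly. The true placement is also uniform given $(v,S)$, by permutation symmetry. Taking $\Sigma$ small and then $n_0$ large proves (a)–(c). For (a), an additive error becomes a relative one because $e^\theta Q(q/Qe^\theta)$ has a uniform positive lower bound.

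**Property (d).** Let $\bar\Psi(v)$ be the mean of $\Psi$ under $\Lambda_0$. Its entries have degree at most two in $v$, since the $S_i$ are conditionally independent and each depends on a single bit. Define $H$ as the mean of $\Psi-\bar\Psi(v)$ under the full pooled law. If $H=0$, then $b$ and the core moments determine the mean of $\Psi$. By permutation symmetry, they determine every first and second moment involving a probe.

For $\chi=1$, the law of $S$ at a leaf given $v$ is $\Lambda_\sigma\propto\Lambda_0e^{\sigma\cdot\Psi}$. In that case $\sigma\cdot H$ is an average over $v$ of

$$\int_0^1\operatorname{Var}_{\Lambda_{s\sigma}}(\sigma\cdot\Psi\mid v)\,ds,$$

with weights bounded away from zero. For $\sigma\ne0$, the function $\sigma\cdot\Psi$ vanishes at $S=0$ but not identically, so one of these integrals is positive. Compactness gives a uniform positive lower bound on the boundary of $\Sigma$. Positivity persists for the true $\chi$ once $n_0$ is large. $\square$

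### 1.4. Construction of models with identical moments

Fix $\delta>0$, a positive law $P$, and matrices $J^1,\dots,J^L$ with $K_*(J^a,P)<K$. Write $P=e^{f_a}Qu_a$ as in Eq. (3), with $u_a>0$.

The idea is to give the ancestors $L$ families of states that almost never appear at the leaves. Each family induces its own correlations in the leaves. To keep the moments fixed, the couplings must cancel these correlations. The canceling couplings also act on the ancestors, and we arrange that they stabilize the family that made them necessary. Every family is then self-consistent.

We choose four constants in order: $k$, then $B$, then $F$, each sufficiently large, and finally $\omega$ sufficiently small. None depends on the tree or the weights. Constants implied by $O(\cdot)$ depend only on $K,n,L,f_a,u_a$.

#### 1.4.1. Ancestral states

Let $\tau=\epsilon^{-2}-1$, and fix an integer $r\ge\max(6,\tau)$. Put

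$$\zeta=\frac{\tau^2}{(r+\tau)^2}\le\frac14,\qquad A_+=\ln(1+(r-1)\zeta),\qquad A_-=-\ln(1-\zeta),\qquad\kappa=\frac{A_+}2-A_- .$$

Then $\kappa>0$, because

$$e^{2\kappa}\ge(1+(r-1)\zeta)(1-2\zeta)\ge1+\zeta\,\frac{r-5}2>1.$$

The core bits $z$ are of two kinds. The *memory bits* form $L$ groups, each made of $r$ blocks of $k$ bits. There is also one *selector bit* $z_c$ for each label $c=(a,y,s)$, where $1\le a\le L$, $y\in\{\pm1\}^n$ and $1\le s\le r$. The core has $O(k)$ sites.

The *codeword* $v^c=(y,z^c)$ has ones in exactly the following places:

- the selector $c$;
- block $s$ of group $a$;
- blocks 1 and 2 of every other group.

We say that this label and its codeword *belong to $a$*. Every codeword has $D=(2L-1)k+1$ ones in $z$.

Let $d'$ be the Hamming distance on the sites other than the selectors, and put

$$V(v)=\Big(1-\sum_cz_c\Big)^2+\sum_cz_c\,d'(v,v^c).$$

This quadratic polynomial vanishes on codewords and is at least 1 elsewhere. It equals 1 when all selectors are zero.

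Let $U_a$ put mass $u_a(y)/r$ on each codeword $v^{(a,y,s)}$. Since $d(z,z^c)=D+|z|-2z\cdot z^c$, we have

$$QU_a(x,z)=\epsilon^D\,Qu_a(x)\,e^{\psi_a(x,z)},\qquad e^{\psi_a(x,z)}=\epsilon^{|z|}\big\langle(1+\tau)^{z\cdot z^c}\big\rangle .\tag{6}$$

In this average over $c=(a,y,s)$, the index $s$ is uniform, and $y$ is independent of $s$ with weight $u_a(y)\epsilon^{d(x,y)}$. It follows that $|\psi_a(x,z)|\le2K|z|$, and that $\psi_a$ does not depend on $x$ when all selectors are zero.

Let $e_i$ denote the state with a single one at $i$. For distinct memory bits, evaluating the average gives

$$A^a_{ij}:=\psi_a(e_i+e_j)-\psi_a(e_i)-\psi_a(e_j)=\begin{cases}A_+&\text{in the same block of group }a,\\-A_-&\text{in different blocks of group }a,\\0&\text{otherwise.}\end{cases}\tag{7}$$

Indeed, the first two values are the logarithms of $1+(2\tau+\tau^2)/r$ and $1+2\tau/r$, each divided by $(1+\tau/r)^2$. Bits outside group $a$ are constant under $U_a$.

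The sum $\sum_{i<j}A^a_{ij}z_iz_j$ equals $\binom k2A_+$ on codewords belonging to $a$. On all other codewords it equals $2\binom k2A_+-k^2A_-$. The second value exceeds the first by

$$\binom k2A_+-k^2A_-=\kappa k^2-O(k).\tag{8}$$

Canceling the couplings (7) thus favors family $a$ by an amount of order $k^2$. The neighbors of an ancestor can oppose this only by $O(k)$.

#### 1.4.2. Admissible parameters

Model $a$ has the core polynomial

$$\theta_a=f_a(x)-B(V-1)-F|z|+\rho^a(v),\qquad\rho^a(v)=\sum_iz_i\rho^a_i(x)+\sum_{i<j}\rho^a_{ij}z_iz_j,$$

where each $\rho_i^a$ is affine. Set $C_0=C_n(2K+1)$ and $C_1=2C_0+4K+1$. We restrict the coefficients by

$$\|\rho^a_i\|_\infty\le C_0,\qquad|\rho^a_{ij}+A^a_{ij}|\le\frac{\kappa}{40L^2}\ \text{ for two memory bits},\qquad|\rho^a_{ij}|\le C_1\ \text{ for other pairs}.\tag{9}$$

All $L$ models share the same ancestral fields. These are $b_i=F$ on memory bits and $b_c=F+\gamma_c$ on selectors, where $0\le\gamma_c\le\Gamma:=\kappa k^2/2$.

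Apply Lemma 4 to this compact family. Model $a$ is $\Theta_{\theta_a,b,\sigma^a}$, with $\sigma^a\in\Sigma$. Its couplings among the first $n$ sites are exactly $J^a$.

**Lemma 5.** *Put $\eta=e^{-\kappa k^2/3}$. In model $a$, for all admissible parameters, $q$ gives mass at least $1-\eta$ to the codewords belonging to $a$. If $c,c'$ belong to $a$, with $\gamma_c=0$ and $\gamma_{c'}=\Gamma$, then $q(v^c)\le\eta$.*

*Proof.* In Lemma 4(b) we have

$$W=f_a-B(V-1)+\rho^a+\sum_c\gamma_cz_c,$$

which does not involve $F$. A codeword has at most $2L^2k^2$ pairs of memory bits equal to one. By (9), its value of $\rho^a$ is within $\kappa k^2/20+O(k)$ of $-\sum_{i<j} A^a_{ij}z_iz_j$.

By (8), the value of $W$ at a codeword belonging to $a$ exceeds its value at any codeword of another family by at least

$$\kappa k^2-\frac{\kappa k^2}{10}-\Gamma-O(k)=\frac25\kappa k^2-O(k).$$

In the second assertion, $W(v^{c'})-W(v^c)\ge\Gamma-\kappa k^2/10-O(k)$, which is the same bound. The factor $\epsilon^{-3d}$ is $e^{O(k)}$, and the number of codewords is $O(1)$. For large $k$, the exponential terms in Lemma 4(b) for the disfavored codewords therefore total at most $\eta/3$.

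Taking $B$ large makes the terms for non-codewords total at most $\eta/3$. Taking $\omega$ small does the same for the additive errors. $\square$

#### 1.4.3. Matching the moments exactly

The target law of $x$ is $P$. The targets for all core moments involving $z$ are those of the unnormalized measure

$$\pi(v)=P(x)\,e^{-B(V(v)-1)-F|z|},$$

which does not depend on $a$. Fix a tree and weights. We define the mismatches of each model $a$, omitting the index $a$ where possible.

The stochastic matrix

$$\mathsf T_a(x\mid y)=\frac{e^{f_a(x)}\epsilon^{d(x,y)}}{Qe^{f_a}(y)}$$

is invertible. It maps the positive probability vector $q_a=u_a\,Qe^{f_a}$ to $P$. Let $\bar p$ be the marginal of $p$ on $x$, and let $\bar q(y)=\sum_sq(v^{(a,y,s)})$. For $c=(a,y,s)$ put

$$E_c=q(v^c)-\frac{\bar q(y)}r+\frac1r\left[\mathsf T_a^{-1}(\bar p-P)\right](y).\tag{10}$$

The $E_c$ belonging to $a$ sum to zero, since $\mathsf T_a^{-1}$ preserves total mass.

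Next let $p_i(x)=\sum_{z:z_i=1}p(x,z)$ and $p_{ij}=p(z_i=z_j=1)$, and define $\pi_i(x)$ and $\pi_{ij}$ likewise. By Lemma 3, there is a unique affine $\ell_i$ such that $p_ie^{\ell_i}$ has the mass and first moments of $\pi_i$. Put $\ell_{ij}=\ln(\pi_{ij}/p_{ij})$.

Update the parameters of all $L$ models simultaneously by

$$\gamma_c\mapsto\gamma_c-E_c,\qquad\rho_i\mapsto\rho_i+\ell_i,\qquad\rho_{ij}\mapsto\rho_{ij}+\ell_{ij},\qquad\sigma\mapsto\sigma-H,$$

and project each result onto its admissible set. This is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point.

**Lemma 6.** *At a fixed point, all $L$ models have the same pooled moments and satisfy $\bar p=P$. Their pooled laws are within $\delta$ of a common product $P\otimes P'$.*

*Proof.* Each one in $z$ costs a factor $e^{-F}$ in $\pi$ and in $e^{\theta_a}$, while the other factors are bounded above and below uniformly in $F$. We take $F$ so large that, in each sum over leaf states $z$ below, the term with the fewest ones carries all but a fraction $\eta$ of the sum. We also take $\omega\le\eta$.

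**Step 1: the first $n$ sites.** By Lemma 4(a), $p$ is, up to a factor $e^{\omega}$, a mixture over $(y,z')\sim q$ of the laws proportional to $e^{\theta_a(v)}\epsilon^{d(v,(y,z'))}$. Each of these laws has $z=0$ with probability at least $1-\eta$. Given $z=0$, its $x$ has law $\mathsf T_a(\cdot\mid y)$. Lemma 5 then gives $\bar p=\mathsf T_a\bar q+O(\eta)$, so

$$E_c=q(v^c)-\frac{q_a(y)}r+O(\eta).\tag{11}$$

Suppose that some $E_c$ belonging to $a$ is nonzero. Since these numbers sum to zero, there are labels $c,c'$ belonging to $a$ with $E_c>0>E_{c'}$. The fixed-point equation forces $\gamma_c=0$ and $\gamma_{c'}=\Gamma$. Lemma 5 gives $q(v^c)\le\eta$, and then (11) gives $E_c<0$ for large $k$, a contradiction.

All $E_c$ therefore vanish. Summing (10) over $s$ gives $\bar p=P$ exactly. By (11), $q(v^c)=q_a(y)/r+O(\eta)$.

**Step 2: the whole core.** The terms with $z=0$ dominate $Qe^{\theta_a}$, so

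$$Qe^{\theta_a}(y,z')=\epsilon^{|z'|}\,Qe^{f_a}(y)\,e^{O(\eta)}.$$

On codewords belonging to $a$, Step 1 shows that $q/Qe^{\theta_a}=\epsilon^{-D}U_a\,e^{O(\eta)}$. Its total mass elsewhere is at most $\eta e^{O(k)}$. All entries of $Q$ on the core lie between $e^{-O(k)}$ and 1. Lemma 4(a) and Eq. (6) now give, for every core state,

$$p(v)=\pi(v)\exp\left[\rho(v)+\psi_a(v)+O(\eta')\right],\qquad\eta'=\eta e^{Ck}.\tag{12}$$

The constant $C>0$ is independent of $k$, $B$ and $F$. Hence $\eta'\to0$ as $k\to\infty$.

**Step 3: moments with one core bit.** Eq. (12) gives

$$\ln\frac{p_i(x)}{\pi_i(x)}=\rho_i(x)+\psi_a(x,e_i)+O(\eta').$$

Thus $\rho_i+\ell_i$ is the affine function of Lemma 3 for $g=\psi_a(\cdot,e_i)+O(\eta')$. For large $k$ its norm is at most $C_n(2K+1)=C_0$. The projection does not move it, so $\ell_i=0$.

For a memory bit, $\psi_a(x,e_i)$ is constant. Applying Lemma 3 to the error term alone gives

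$$\rho_i(x)=-\psi_a(e_i)+O(\eta').\tag{13}$$

**Step 4: moments with two core bits.** Up to a factor $e^{O(\eta')}$, the ratio $p_{ij}/\pi_{ij}$ is an average over $x$ of

$$\exp\left[\rho_{ij}+\rho_i(x)+\rho_j(x)+\psi_a(x,e_i+e_j)\right].$$

Hence $|\rho_{ij}+\ell_{ij}|\le2C_0+4K+1=C_1$. For two memory bits, Eqs. (7) and (13) give $\rho_{ij}+\ell_{ij}=-A^a_{ij}+O(\eta')$. For large $k$, the updated value satisfies (9) in both cases, so $\ell_{ij}=0$.

All first and second moments of the core now equal targets that do not depend on $a$.

**Step 5: the probes.** If $H\ne0$, the fixed-point equation places $\sigma$ on the boundary of $\Sigma$ and makes $-H$ a positive multiple of $\sigma$. This contradicts Lemma 4(d). So $H=0$. Since $b$ is shared, all pooled moments agree across the models.

Finally, $p(z\ne0)\le\sum_i\pi(z_i=1)\le\delta/2$ for large $F$. Take $\omega\le\delta/2$. By Lemma 4(c), each pooled law is within $\delta$ of $P\otimes P'$, where $P'$ sets $z=0$ and draws the probes from $\Lambda(\cdot\mid0)$. $\square$

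## 2. Results

### 2.1. Couplings that the phylogeny can conceal

**Theorem 1.** *Consider the model (1) with $K>0$, and let $P$ be a positive law on $\{\pm1\}^n$.*

*(i) Let $J^1,\dots,J^L$ satisfy $K_*(J^a,P)<K$, and let $\delta>0$. There is an $N$ such that, for every tree and all weights, there are $L$ models on $N$ sites with the following properties.*

- *In model $a$, the couplings among the first $n$ sites are exactly $J^a$.*
- *The pooled first and second moments of all $N$ sites are exactly the same in all $L$ models.*
- *In every model, the pooled law of the first $n$ sites is exactly $P$. The full pooled laws are within $\delta$ of a common product $P\otimes P'$.*

*All fields and couplings are bounded independently of the tree and the weights.*

*(ii) If $K<K_*(J,P)$, there is a $\delta>0$ with the following property. No model with couplings $J$ on its first $n$ sites has a pooled law within $\delta$ of a product $P\otimes P'$, whatever its size, tree and weights.*

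*Proof.* Part (i) follows from Lemma 6. The number of sites and the compact set of admissible parameters were chosen before the tree.

For (ii), suppose that such models exist for a sequence $\delta\to0$. In each of them, the mean distance between $p(\cdot\mid\xi)$ and $P$ is at most $2\delta$, so this bound holds for some $\xi$. By (4), we obtain laws $e^{f_\delta}Qu_\delta\to P$, all with couplings $J$. The oscillation of $\ln Qu_\delta$ is at most $2Kn$. Hence the fields of $f_\delta$ stay bounded, and then so does $u_\delta$. A convergent subsequence solves (3), contradicting $K<K_*$. $\square$

No transformation of the moments, however nonlinear and however well adapted to the tree, can therefore recover the couplings of every model. On two perfect binary trees of equal depth joined at their roots, all leaves have the same law. There, a single family of models defeats all fixed weightings at once.

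Combining Theorem 1 with Lemma 2 shows that an entire graph can be hidden.

**Corollary 1.** *Let $K>0$, let $n,d_0\ge1$, and let $0<J_0\le K^2/((6K+4)d_0)$. There is an $N$ such that, for every tree and all weights, one vector of pooled moments on $N$ sites has the following property. For every graph of maximum degree at most $d_0$ on the first $n$ sites, and every assignment of couplings $\pm J_0$ to its edges, some model with exactly these couplings on those sites produces that vector. In each of these models, the first $n$ sites are independent fair coins under the pooled law.*

By Lemma 1 and Theorem 1(ii), not even one pair can imitate fair coins independent of the other sites when its coupling exceeds $\Delta_K\le\min(K,K^2)$. The bound in Lemma 2 is thus optimal within a factor of 10 for all $K$. Moreover, $K_*$ is always finite, so any given coupling matrix can be hidden in this way once $K$ is large enough.

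### 2.2. Correcting versus ignoring the phylogeny

A *pooled estimator of resolution $\delta$* is any function of the tree, $K$, the weights, the exact pooled moments, and a law that is guaranteed only to be within $\delta$ of the pooled law. This class contains the reweighting and rescaling procedures of Ref. [4], followed by any inverse Ising solver. It also allows single-sequence statistics of every order, known to accuracy $\delta$.

For comparison, let $\hat J_{ij}$ be the uncorrected coupling of the pooled law of $(x_i,x_j)$, conditioned on any fixed state of the other sites. For independent samples, $\hat J_{ij}=J_{ij}$.

**Theorem 2.** *Fix $K>0$, a tree and weights in the model (1).*

*(i) In every model, $|\hat J_{ij}-J_{ij}|\le\frac12\ln\cosh2K$.*

*(ii) Fix a positive law $P$ on two sites. Let $\mathcal M_\delta$ consist of the models, of any size, whose pooled law has marginal $P$ on sites 1 and 2 and is within $\delta$ of some product $P\otimes P'$. For every $\delta>0$, every pooled estimator of $J_{12}$ of resolution $\delta$ has worst-case error at least $\frac12\ln\cosh2K$ on $\mathcal M_\delta$. The uncorrected value $J_P$ has worst-case error at most $\frac12\ln\cosh2K+O(\delta)$ as $\delta\to0$, with a constant depending on $P$.*

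*(iii) If $J_0>\ln\cosh2K$, the test $|\hat J_{12}|>\Delta_K$ distinguishes $|J_{12}|\ge J_0$ from $J_{12}=0$ in every model. If $0<J_0<\ln\cosh2K$, no pooled estimator of any resolution $\delta>0$ distinguishes $J_{12}=J_0$ from $J_{12}=0$ in every model.*

*Proof.* Part (i) follows from (4) and Lemma 1.

For (ii), let $0<t<\Delta_K$. Since $\Delta_K$ is continuous and increasing in $K$, Lemma 1 gives $K_*(J_P\pm t,P)<K$. Theorem 1 supplies two models in $\mathcal M_\delta$ with $J_{12}=J_P\pm t$. They have the same moments, and $P\otimes P'$ is a permitted input for both. Any estimate errs by at least $t$ on one of them. Now let $t\to\Delta_K$.

For the upper bound, some $p(\cdot\mid\xi)$ is within $2\delta$ of $P$. Its uncorrected coupling is $J_P+O(\delta)$, and (i) applies.

The first half of (iii) follows from (i). For the second half, choose $P$ with $J_P=J_0/2$ and apply Theorem 1 to the couplings $0$ and $J_0$. $\square$

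Part (iii) gives a worst-case answer to the question of Ref. [4] about the interaction graph. A coupling stronger than $\ln\cosh2K$ can be detected from the exact pooled law with no phylogenetic correction. For any weaker coupling, there are models in which no pooled estimator detects it.

The constant has a direct interpretation. Without fields or couplings, two sister leaves agree at a site with probability $\iota=(1+\tanh^2K)/2$, so $\ln\cosh2K=\ln[\iota/(1-\iota)]$. At 80% neutral identity between sisters, the threshold is $\ln4$.

## 3. Discussion

### 3.1. Chains, trees and the full likelihood

On a fully observed chain with equal weights, the pooled moments are the gradient of $M^{-1}\ln\mathcal Z$, where $\mathcal Z$ is the partition function. This function is strictly convex in $(\mathbf h,\mathbf J)$. An exact map from moments to parameters therefore exists, and the rescaling of Ref. [4] is its leading term. Theorem 1 shows that no such map exists in general once the ancestors are hidden.

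The information is still present in the alignment. Two sister leaves interact with their parent only through the sum of their sequences. For any common state $\xi$ of the other sites, their joint law satisfies

$$\frac{\mathcal P\big((+,+,\xi),(-,-,\xi)\big)}{\mathcal P\big((+,-,\xi),(-,+,\xi)\big)}=e^{4J_{12}}.$$

This is the classical conditioning argument for matched pairs, used for graphical models with replicates in Ref. [16]. The models of Theorem 1 are thus distinguishable in principle by the full likelihood. The loss occurs when the sequences are pooled.

### 3.2. Large alignments

Exact pooled statistics describe the limit of one large alignment. Along a path in the tree, the sequences form a Markov chain in which any two rows of each transition matrix differ by a factor of at most $\epsilon^{-2N}$. At most $2^l$ leaves lie within distance $l$ of a given leaf. The variance of any weighted empirical frequency is therefore at most

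$$2^l\max_\alpha w_\alpha+(1-\epsilon^{2N})^l\qquad\text{for every }l.$$

The value of $N$ in Theorem 1 does not depend on the tree. As $\max_\alpha w_\alpha\to0$, the empirical moments of all $L$ models consequently concentrate around the same values, while their couplings stay a fixed distance apart.

### 3.3. Inference on protein alignments

These are worst-case results. The construction needs many auxiliary sites, highly conserved and with finely tuned strong interactions, and it imposes no minimum on the strength of their nonzero couplings. It does not contradict the good performance of rescaling on the small, weakly coupled systems of Ref. [4]. It shows that any guarantee for rescaling must restrict the model, including sites that appear almost independent of the pair under study.

The results are also specific to the equilibrium model (1). Under stationary Markov evolution, as in Ref. [7], each sequence has the Boltzmann law and the expected moments are unbiased. Our lower bounds do not cover weights computed from the alignment itself, or methods that use joint statistics of several sequences.

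Finally, we match two moments exactly but the full pooled law only to an arbitrary accuracy $\delta$. Whether two different models can have exactly the same pooled law remains open. By Theorem 2(i), their couplings could differ by at most $\ln\cosh2K$.

## 4. Conclusions

In the equilibrium model on a binary tree with any uniform coupling $K>0$, the moments of the observed sequences do not in general determine the interaction graph. Given enough auxiliary sites, a block of couplings $J$ can imitate a positive law $P$, nearly independently of the other sites, when $K>K_*(J,P)$. It cannot do so when $K<K_*(J,P)$. For a single coupling, no reweighting with fixed weights and no rescaling has worst-case error below $\frac12\ln\cosh2K$, which is also the worst-case bias of the uncorrected conditional log-odds ratio. A better guarantee from statistics of finite accuracy requires either assumptions on the model or joint information about related sequences.
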